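# Beyond Reverted Labels: Giving the Qini Error of Finitely Many Models a Known Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a balanced trial, the law of the reverted label depends on the uplift and not on the baseline response. We study how far this property extends to imbalanced trials and rare outcomes, when estimating the unnormalized Qini coefficients of finitely many models fixed in advance.

Among rules that remove the baseline one record at a time, downsampling followed by label reversal is optimal. A joint rule removes the baseline exactly without downsampling. At zero uplift, its variance is asymptotically the least that an unbiased rule of this kind can have.

Our main result allows an error $\varepsilon$ in total variation. For every covariate distribution and every binary outcome model, we construct a randomized estimate that is, up to $\varepsilon$, Gaussian around the true Qini values with an observed covariance. For a fixed number of models, a fixed treatment share and any $\varepsilon=e^{-o(n)}$, this covariance exceeds that of the empirical Qini by at most $o(1/n)$. Every exact Gaussian method of model selection thus becomes valid in finite samples up to $\varepsilon$. The result follows from a general theorem on means of bounded vectors.

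## Outline

1. Problem formulation
2. Current methods
3. Proposed contributions
4. Benchmark
5. Conclusion

## 1. Problem formulation

### Trial and uplift

A trial gives $n$ i.i.d. records $(X_i,T_i,Y_i)$ with $T_i,Y_i\in\{0,1\}$. Treatment is independent of the covariates and has known probabilities $p_t=P(T=t)>0$. Write

$$p=\min(p_0,p_1),\qquad \mu_t(x)=P(Y=1\mid X=x,T=t),\qquad u=\mu_1-\mu_0 .$$

We call $u$ the uplift and $\mu_0$ the baseline. Both are arbitrary.

### Qini coefficient

Let $\mathcal F$ be a set of $M$ scoring functions, chosen independently of the trial. For $f\in\mathcal F$ and an independent copy $X'$ of $X$, put

$$h_f(x)=\tfrac12\,\mathbb E\operatorname{sgn}\big(f(x)-f(X')\big),\qquad Q(f)=\mathbb E[u(X)h_f(X)].$$

Here $h_f$ is the centered rank, and $Q(f)$ is the area between the population Qini curve and its diagonal. The coefficient in [1, 2] divides this area by a quantity common to all models, which we omit. We write $Q$ for the vector $(Q(f))_{f\in\mathcal F}$.

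Fix any adjustment function $g$ with values in $[0,1]$, and set

$$Z=(Y-g(X))\Big(\frac{T}{p_1}-\frac{1-T}{p_0}\Big).$$

Then $\mathbb E[Z\mid X]=u(X)$ and $|Z|\le 1/p$. The empirical Qini

$$\hat Q(f)=\frac1n\sum_i \hat h_f(i)Z_i,\qquad \hat h_f(i)=\frac1{2(n-1)}\sum_j\operatorname{sgn}\big(f(X_i)-f(X_j)\big),$$

is unbiased. However, the law of the generalization gap $\hat Q-Q$ depends on the unknown outcome model. We ask whether another estimate can be as accurate and have a gap whose law is known.

**Definition.** A randomized procedure is *baseline-free* if, for any fixed covariates and any response probabilities $\mu_{t,i}\in[0,1]$ of the individuals, the law of its output depends on these probabilities only through the differences $\mu_{1,i}-\mu_{0,i}$.

Throughout, $C$ and $c$ are positive absolute constants, $\preceq$ is the positive semidefinite order, and "within $\varepsilon$" refers to total variation.

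[1] Radcliffe, Using control groups to target on predicted lift, 2007.
[2] Betlei, Diemert and Amini, Data-dependent generalization bounds for the Qini coefficient and its maximization for uplift prediction, 2019. See also their Treatment targeting by AUUC maximization with generalization guarantees, arXiv:2012.09897.

## 2. Current methods

### Reverted labels and downsampling

- When $p=1/2$, the label $YT+(1-Y)(1-T)$ equals 1 with probability $(1+u(X))/2$, so it is baseline-free [3].
- Betlei, Diemert and Amini build their Qini maximization on this label. They downsample the larger arm of the Criteo trial and leave imbalanced treatment open [2].
- Weighting and random flipping [4] also act on one record at a time.
- Removing a nuisance parameter from the law of a procedure is a classical goal [5].

[3] Jaśkowski and Jaroszewicz, Uplift modeling for clinical trial data, 2012.
[4] Rudaś and Jaroszewicz, Class flipping for uplift modeling and heterogeneous treatment effect estimation on imbalanced RCT data, arXiv:2412.10009.
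[5] Linnik, Statistical Problems with Nuisance Parameters, 1968.

### Bounds and normal approximations

- The bounds in [2] are proposed for accepting or rejecting models. Like other concentration bounds, they are conservative.
- Normal and bootstrap inference for the Qini coefficient is asymptotic [6].
- For a sample mean, the error of the normal approximation is in general of order $n^{-1/2}$. Edgeworth corrections gain further powers of $n$ under smoothness conditions [7].
- For one bounded mean, there are intervals that are valid at every $n$ and asymptotically efficient [8]. They control coverage and do not give the law of the error.

[6] Yadlowsky, Fleming, Shah, Brunskill and Wager, Evaluating treatment prioritization rules via rank-weighted average treatment effects, 2021.
[7] Hall, The Bootstrap and Edgeworth Expansion, 1992.
[8] Romano and Wolf, Finite sample nonparametric inference and large sample efficiency, 2000; Austern and Mackey, Efficient concentration with Gaussian approximation, 2022.

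### Reductions to Gaussian experiments

This is the work closest to ours.

- Le Cam theory turns multinomial data into Gaussian data with error of order $n^{-1/2}$ in fixed dimension [9].
- Average-case reductions reach much smaller errors, with a logarithmic loss in signal-to-noise ratio [10, 11].
- From [11] we borrow the plan of finding an exact signed kernel and sampling its positive part.
- To our knowledge, the combination proved here is new: exponentially small error, a variance factor arbitrarily close to 1, and an unknown bounded source distribution.

[9] Carter, Deficiency distance between multinomial and multivariate normal experiments, 2002.
[10] Ma and Wu, Computational barriers in minimax submatrix detection, 2015; Brennan, Bresler and Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, 2018.
[11] Lou, Bresler and Pananjady, Computationally efficient reductions between some statistical models, 2024.

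## 3. Proposed contributions

- **The cost of removing the baseline exactly** (Propositions 1 and 2, Theorem 1).
- **A Gaussian law for the generalization gap** (Theorem 2, the main result).
- **A general Gaussian reduction for bounded vectors, and a lower bound on its cost** (Theorems 3 to 5).

### 3.1 Limits of exact baseline removal

The *downsampled reverted label* keeps a record from arm $t$ with probability $p/p_t$ and reverts its label. It returns $\pm$ with probabilities $p(1\pm u)$, and otherwise discards the record.

**Proposition 1.** *The output of any baseline-free rule applied to a single record can be simulated from $X$ and the downsampled reverted label.*

*Proof.* Fix $x$, and let $P_{ty}$ be the output law given $T=t$ and $Y=y$. The overall output law is

$$\sum_t p_t\big(\mu_tP_{t1}+(1-\mu_t)P_{t0}\big).$$

It is unchanged by a common shift of $\mu_0$ and $\mu_1$, so

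$$p_1(P_{11}-P_{10})=p_0(P_{00}-P_{01})=:\Delta .$$

The Jordan parts $\Delta^\pm$ have a common mass $\kappa\le p$. The output law therefore equals

$$A+(1+u)\Delta^++(1-u)\Delta^-,$$

where $A=p_1(P_{11}\wedge P_{10})+p_0(P_{00}\wedge P_{01})$ has mass $1-2\kappa$. On seeing the label $\pm$, sample from $\Delta^\pm/\kappa$ with probability $\kappa/p$. In all other cases, sample from $A$ normalized. ∎

**Proposition 2.** *Suppose $f(X)$ has no atoms, and let $\tilde Q(f)$ be unbiased for $Q(f)$ under every outcome model. At $u\equiv0$, whatever the baseline:*

*(a) if $\tilde Q(f)$ is computed from the covariates and from baseline-free rules applied independently to each record, its variance is at least $1/(24pn)$;*

*(b) if $\tilde Q(f)$ is baseline-free, its variance is at least $1/(48p_0p_1n)$.*

*Proof.* Take $u=sh_f$ with $s$ small. Since $\mathbb Eh_f^2=1/12$, we have $Q(f)=s/12$. If one observation has $\chi^2$-divergence $Is^2/12$ from the case $s=0$, then Cauchy–Schwarz gives

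$$(s/12)^2\le \operatorname{Var}_0\tilde Q(f)\,\big((1+Is^2/12)^n-1\big).$$

Letting $s\to0$ shows that the variance is at least $1/(12In)$.

In (a), Proposition 1 lets us take the observations to be downsampled reverted labels, for which $I=2p$. In (b), we may choose the baseline freely. The choice $\mu_1=\frac12+p_0u$, $\mu_0=\frac12-p_1u$ gives $I=4p_0p_1$. ∎

Knowing that outcomes are rare does not weaken the baseline-free requirement. Output probabilities are polynomials in the $\mu_{t,i}$, so invariance on a small cube implies invariance everywhere.

### 3.2 Exact baseline removal without downsampling

**Theorem 1.** *There is an absolute constant $\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$.*

*(a) For every $n\ge2$, there is an unbiased baseline-free estimate $\tilde Q$ of $Q$, requiring no knowledge of the covariate law, with*

$$\operatorname{Var}\big(\tilde Q(f)\mid X_1,\dots,X_n\big)\le\frac{n+1}{n-1}\cdot\frac{1+C\eta}{48p_0p_1n}+\frac{M^2}{(p\eta n)^2}.$$

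*At $u\equiv0$, this also bounds the unconditional variance.*

*(b) Suppose the covariate law is known and the number of records is Poisson with known mean $n\ge2$. Then there is an unbiased estimate whose gap $\tilde Q-Q$ has exactly the same law for all $\mu_0,\mu_1$. Its unconditional variances satisfy the bound in (a).*

If $M^2=o(pn)$, the choice $\eta=(M^2/(pn))^{1/3}$ attains Proposition 2(b) asymptotically.

The construction first removes the baseline from the low frequencies of each label's law. It then filters out the other frequencies from the pooled sums, as in Esseen's smoothing method.

**Lemma 1.** *For $\eta\le\eta_0$, there is a random variable $W$ with $\mathbb EW^2\le1+C\eta$ and*

$$\mathbb E\sin(\theta W)=\theta\qquad\text{for all }|\theta|\le\eta .$$

*In particular, $\mathbb EW=1$.*

*Proof.* Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $a\in[1,2]$ and $\eta\le1$, consider the odd function

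$$G(t)=\chi(t)\,\frac{a\eta t-\sin(a\eta t)}{a\eta^3}.$$

Its derivatives up to order four are bounded uniformly in $a$ and $\eta$. Hence $G(t)=\int_0^\infty\sin(tw)\psi(w)\,dw$, with $\int_0^\infty(1+w^2)|\psi(w)|\,dw\le C_*$ for an absolute constant $C_*$.

Choose $\eta_0\le1$ with $C_*\eta_0^3\le\frac12$, and set $a=1/(1-C_*\eta^3)$. Define $W$ as follows:

- $W=a$ with probability $1/a$;
- $W=\operatorname{sgn}(\psi(w))\,w/\eta$, where $w$ has sub-probability density $\eta^3|\psi(w)|$;
- $W=0$ with the remaining probability.

For $|\theta|\le\eta$, we get $\mathbb E\sin(\theta W)=\sin(a\theta)/a+\eta^3G(\theta/\eta)=\theta$. Also $\mathbb EW^2\le a+C_*\eta$. ∎

*Proof of Theorem 1.* Take $g\equiv\frac12$. Then $|Z|=1/(2p_T)$ does not depend on $Y$, and $\mathbb E[Z^2\mid X]=1/(4p_0p_1)$.

Let $W_i$ be independent copies of $W$. Put $\omega=4p\eta/M$, and let $\zeta_f$ be independent with density proportional to $(\sin(\omega s/4)/s)^4$. This is the Jackson kernel. It has variance $12/\omega^2$, and its characteristic function $\hat\zeta$ vanishes outside $[-\omega,\omega]$. Define

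$$n\tilde Q(f)=\sum_i\hat h_f(i)Z_iW_i+\zeta_f .$$

Given the covariates, the characteristic function of $n\tilde Q$ vanishes unless every $|\theta_f|\le\omega$. In that case $a_i=\sum_f\theta_f\hat h_f(i)$ satisfies $|a_iZ_i|\le\eta$. By Lemma 1, the characteristic function equals

$$\prod_f\hat\zeta(\theta_f)\prod_i\Big(\mathbb E\cos\frac{a_iW}{2p_T}+\mathrm i\,a_iu(X_i)\Big),$$

which does not involve the baseline.

The conditional mean of $\tilde Q(f)$ is $n^{-1}\sum_i\hat h_f(i)u(X_i)$, which gives unbiasedness. The variance bound follows from $n^{-1}\sum_i\hat h_f(i)^2\le(n+1)/(12(n-1))$. This proves (a).

For (b), replace $\hat h_f(i)$ by $h_f(X_i)$ and sum over all records. With $a(x)=\sum_f\theta_fh_f(x)$, the compound Poisson formula gives the characteristic function

$$e^{\mathrm in\,\theta\cdot Q}\ \prod_f\hat\zeta(\theta_f)\ \exp\Big(n\,\mathbb E\cos\frac{a(X)W}{2p_T}-n\Big).$$

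The outcome model enters only through the first factor, which is a translation by $nQ$. The variance of $n\tilde Q(f)$ is $n\,\mathbb Eh_f^2\,\mathbb EW^2/(4p_0p_1)+12/\omega^2$, and $\mathbb Eh_f^2\le1/12$. ∎

### 3.3 A Gaussian law for the generalization gap

Exactly baseline-free procedures pay the variance of the worst baseline. We now allow a very small error in the law, and let the baseline act through an observed covariance matrix. The variance then falls to that of $\hat Q$, for any choice of $g$.

**Theorem 2 (main result).** *Let $\delta\in(0,1]$, $\varepsilon\in(0,\frac12]$ and $\ell=M\log(2/\delta)+\log(1/\varepsilon)$. Suppose $n\ge C\ell/\delta^3$. There is a randomized procedure that returns a vector $\tilde Q$ and a positive definite matrix $\Gamma$ such that, for every covariate law and all $\mu_0,\mu_1$:*

*(i) the law of $\big(\Gamma,\ \Gamma^{-1/2}(\tilde Q-Q)\big)$ is within $\varepsilon$ of $\operatorname{Law}(\Gamma)\otimes N(0,I_M)$;*

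*(ii) with probability at least $1-\varepsilon$,*

$$\Gamma\preceq\operatorname{Cov}(\hat Q)+\frac{CM}{n}\Big(\delta\operatorname{Var}Z+\frac{\ell}{p^2\delta^4n}\Big)I .$$

Fix $M$ and $p$, and let $\log(1/\varepsilon)=o(n)$. Taking $\delta\to0$ slowly gives $\Gamma\preceq\operatorname{Cov}(\hat Q)+o(1/n)I$, uniformly over all distributions. With $\delta$ fixed, $\varepsilon$ can be exponentially small in $n$ at an excess covariance of order $\delta/n$.

**Application: model selection.** Let $t_\alpha(\Gamma)$ be the $(1-\alpha)$-quantile of $\max_fG_f/\sqrt{\Gamma_{ff}}$ for $G\sim N(0,\Gamma)$. By (i),

$$\Big|\,P\Big(Q(f)\ge\tilde Q(f)-t_\alpha(\Gamma)\sqrt{\Gamma_{ff}}\ \text{ for all }f\in\mathcal F\Big)-(1-\alpha)\Big|\le\varepsilon .$$

This data-dependent generalization bound has at most $\varepsilon$ of slack in its probability.

The same transfer applies to every procedure designed for Gaussian data with known covariance. One example is inference conditional on which model wins [12]. Conditioning on an event of probability $\pi$ changes the error to at most $2\varepsilon/\pi$, so even very unlikely selections are covered.

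[12] Andrews, Kitagawa and McCloskey, Inference on winners, 2024.

### 3.4 From bounded vectors to a Gaussian vector

In Sections 3.4 and 3.5, $\delta\in(0,1]$, $\varepsilon\in(0,\frac12]$ and $\ell=k\log(2/\delta)+\log(1/\varepsilon)$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0\ell/\delta^2$. Given $b\in\mathbb R^k$, $r>0$ and $\Sigma\succeq0$, put*

$$\Gamma=\frac{(1+\delta)\Sigma}{n}+\frac{C_0r^2\ell}{\delta^2n^2}I .$$

*There is a randomized map of $V_1,\dots,V_n$, depending only on these parameters, whose output is within $\varepsilon$ of $N(\mathbb EV,\Gamma)$ whenever the $V_i$ are i.i.d. with*

$$|V-b|\le r,\qquad\mathbb E(V-b)(V-b)^\top\preceq\Sigma .$$

We use two published inequalities.

- **Brascamp–Lieb** [13]. If a probability density is proportional to $e^{-U}$ and $\nabla^2U\succeq A\succ0$, then $\operatorname{Var}F\le\mathbb E[\nabla F^\top A^{-1}\nabla F]$.
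- **Matrix Bernstein** [14]. Let $B_i$ be independent centered symmetric $k\times k$ matrices with $\|B_i\|\le L$ and $\|\sum_i\mathbb EB_i^2\|\le s^2$. Then $P(\|\sum_iB_i\|\ge1)\le2k\exp\big(-1/(2s^2+2L/3)\big)$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. For vectors $v_1,\dots,v_N$, define the signed density

$$\rho=\prod_{i=1}^N(1-v_i\cdot\nabla)\,\varphi .$$

Integration by parts gives, for $z\in\mathbb C^k$,

$$\int e^{z\cdot s}\rho(s)\,ds=e^{z\cdot z/2}\prod_i(1+z\cdot v_i).\tag{1}$$

In particular, $\int\rho=1$. When $N$ is Poisson, the product in (1) is the classical unbiased estimator of an exponential, so $\rho$ is exactly Gaussian on average (Lemma 2). The main step is to show that $\rho$ is almost nonnegative (Lemma 3).

**Lemma 2.** *Let the $v_i$ be bounded and i.i.d., and let $N$ be an independent Poisson variable with mean $\lambda$. Suppose $\lambda\mathbb Evv^\top\preceq(1-2\gamma)I$ with $\gamma>0$. Then*

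$$\mathbb E\|\rho\|_1^2\le\gamma^{-k/2},\qquad\mathbb E\rho=\varphi(\,\cdot-\lambda\mathbb Ev).$$

*Proof.* Put $s_*=\lambda\mathbb Ev$. For real $\xi$, Plancherel's identity and (1) give

$$\int e^{2\xi\cdot s}\rho^2\,ds=(2\pi)^{-k}\int e^{|\xi|^2-|\theta|^2}\prod_i\big((1+\xi\cdot v_i)^2+(\theta\cdot v_i)^2\big)\,d\theta .$$

The product has expectation $\exp\big(2\xi\cdot s_*+\lambda\mathbb E(\xi\cdot v)^2+\lambda\mathbb E(\theta\cdot v)^2\big)$. Hence

$$\mathbb E\int e^{2\xi\cdot(s-s_*)}\rho^2\,ds\le e^{2|\xi|^2}(8\pi\gamma)^{-k/2}.$$

Averaging over $\xi\sim N(0,I/8)$ gives $\mathbb E\int e^{|s-s_*|^2/4}\rho^2\,ds\le(4\pi\gamma)^{-k/2}$. Since $\int e^{-|s|^2/4}ds=(4\pi)^{k/2}$, Cauchy–Schwarz proves the first claim.

Fubini's theorem now applies. The Fourier transform of $\mathbb E\rho$ is

$$e^{-|\theta|^2/2}\,\mathbb E(1+\mathrm i\theta\cdot\mathbb Ev)^N=e^{-|\theta|^2/2+\mathrm i\theta\cdot s_*}.\qquad∎$$

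**Lemma 3.** *Let $0<\gamma\le\frac18$ and $\gamma I\preceq H\preceq I$. Suppose deterministic vectors $v_i$ satisfy*

$$\sum_iv_iv_i^\top\preceq I-H,\qquad v_i^\top H^{-1}v_i\le\beta^2,\qquad80k\beta^2\le\gamma^2 .$$

*Then the negative part of $\rho$ satisfies*

$$\int\rho_-\le(C/\gamma)^{k/2}\exp\Big(-\frac{\gamma^2}{128\beta^2}\Big).$$

*Proof.* We use exponential tilting, as in the saddlepoint method.

*Step 1: tilting.* Put $R=\gamma/(4\beta)$ and $\mathcal E=\{\xi:\xi^\top H\xi\le R^2\}$. For $\xi\in\mathcal E$ we have $|\xi\cdot v_i|\le\gamma/4$. Define

$$K(\xi)=\tfrac12|\xi|^2+\sum_i\log(1+\xi\cdot v_i),\qquad w_i=\frac{v_i}{1+\xi\cdot v_i}.$$

Since $H\succeq\gamma I$,

$$\sum_iw_iw_i^\top\preceq\frac{I-H}{1-\gamma/2}\preceq I-\frac H2 .\tag{2}$$

Thus $\nabla K=\xi+\sum_iw_i$ and $\nabla^2K=I-\sum_iw_iw_i^\top\succeq H/2$.

Write $y_i=\theta\cdot w_i$, and set

$$A(\theta)=e^{-|\theta|^2/2}\prod_i\sqrt{1+y_i^2},\qquad\Phi(\theta)=\sum_i(\arctan y_i-y_i).$$

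Fourier inversion of (1) at $z=\xi+\mathrm i\theta$ gives

$$\rho(s)=\frac{e^{K(\xi)-\xi\cdot s}}{(2\pi)^k}\int A(\theta)\,e^{\mathrm i\Phi(\theta)+\mathrm i\theta\cdot(\nabla K(\xi)-s)}\,d\theta .\tag{3}$$

By (2), $A(\theta)\le e^{-\gamma|\theta|^2/4}$. Therefore

$$|\rho(s)|\le(\pi\gamma)^{-k/2}e^{-J(s)},\qquad J(s)=\max_{\xi\in\mathcal E}\big(\xi\cdot s-K(\xi)\big).\tag{4}$$

*Step 2: $\rho$ is positive at $s=\nabla K(\xi)$ for every $\xi\in\mathcal E$.* Give $\theta$ the probability density proportional to $A$. This density is even. The second derivative of $\frac12\log(1+y^2)$ is at most 1, so (2) gives $-\nabla^2\log A\succeq H/2$.

Let $a_i=w_i^\top H^{-1}w_i$. Then $a_i\le2\beta^2$ and $\sum_ia_i\le\operatorname{tr}H^{-1}\le k/\gamma$. Brascamp–Lieb, applied to $y_i$ and then to $y_i^2$, gives

$$\mathbb Ey_i^2\le2a_i,\qquad\operatorname{Var}(y_i^2)\le16a_i^2,\qquad\mathbb Ey_i^4\le20a_i^2 .$$

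We have $\nabla\Phi=-\sum_iw_i\,y_i^2/(1+y_i^2)$, so (2) implies $|\nabla\Phi|^2\le\sum_iy_i^4$. The function $\Phi$ is odd, hence centered. One more application of Brascamp–Lieb gives

$$\mathbb E\Phi^2\le\frac2\gamma\sum_i\mathbb Ey_i^4\le\frac{80k\beta^2}{\gamma^2}\le1 .$$

Hence $\mathbb Ee^{\mathrm i\Phi}=\mathbb E\cos\Phi\ge\frac12$, and (3) gives $\rho(s)>0$.

*Step 3: the remaining mass.* Suppose $\rho(s)<0$. By Step 2, the maximizer $\xi$ in (4) lies on the boundary of $\mathcal E$. The objective vanishes at 0 and has Hessian at most $-H/2$. It follows that

$$J(s)\ge\tfrac14\xi^\top H\xi=\frac{\gamma^2}{64\beta^2}.$$

Let $s_0=\sum_iv_i$. We have $K(\xi)\le\frac12|\xi|^2+\xi\cdot s_0$. Also $\mathcal E$ contains the ball of radius $\sqrt k$, because $R^2\ge5k$. So for every $s$,

$$J(s)\ge\sqrt k\,|s-s_0|-k/2 .$$

Average these two lower bounds and insert the result in (4). The lemma follows from $\int e^{-\sqrt k|s|/2}ds\le C^k$. ∎

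*Proof of Theorem 3.* Set

$$\gamma=\frac\delta8,\qquad\lambda=(1-\gamma)n,\qquad\tau=\frac{C_0r^2\ell}{\delta^2n^2},$$

$$v_i=\frac{\Gamma^{-1/2}(V_i-b)}{\lambda},\qquad H=\gamma I+(\tfrac12-\gamma)\,\tau\,\Gamma^{-1}.$$

Then $\gamma I\preceq H\preceq I/2$. Since $(1+8\gamma)(1-\gamma)^2(1-2\gamma)\ge1$,

$$n\,\mathbb Evv^\top\preceq\frac{I-\tau\Gamma^{-1}}{(1+\delta)(1-\gamma)^2}\preceq(1-2\gamma)(I-\tau\Gamma^{-1})=I-2H .$$

Moreover,

$$v_i^\top H^{-1}v_i\le\frac{r^2}{(\frac12-\gamma)\tau\lambda^2}\le\frac{256\gamma^2}{C_0\ell}=:\beta^2 .$$

For $C_0$ large, $80k\beta^2\le\gamma^2$.

**Algorithm.** Draw an independent $N\sim\text{Poisson}(\lambda)$. Let $\mathcal G$ be the event that $N\le n$ and $\sum_{i\le n}v_iv_i^\top\preceq I-H$. On $\mathcal G$, draw $s$ from the density $\rho_+/\int\rho_+$, with $\rho$ built from $v_1,\dots,v_N$. Otherwise, draw $s$ from $\varphi$. Return $b+\Gamma^{1/2}s$.

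For the analysis, extend the sample to an infinite i.i.d. sequence, so that $\rho$ is always defined. Apply matrix Bernstein to $H^{-1/2}(v_iv_i^\top-\mathbb Evv^\top)H^{-1/2}$, with norm bound $\beta^2$ and variance bound $\beta^2/\gamma$. Together with the Chernoff bound for $N$, this gives

$$P(\mathcal G^c)\le e^{-\gamma^2n/2}+2ke^{-\gamma/(3\beta^2)}.$$

On $\mathcal G$, the sampled density is at $L^1$ distance $2\int\rho_-$ from $\rho$. Off $\mathcal G$, the distance is at most $1+\|\rho\|_1\le2\|\rho\|_1$. By Lemmas 2 and 3 and Cauchy–Schwarz, the total variation distance between the law of $s$ and $N(\lambda\mathbb Ev,I)$ is at most

$$(C/\gamma)^{k/2}e^{-\gamma^2/(128\beta^2)}+\gamma^{-k/4}P(\mathcal G^c)^{1/2}\le e^{C\ell-cC_0\ell}.$$

This is at most $\varepsilon$ for $C_0$ large. Finally, $b+\Gamma^{1/2}\lambda\mathbb Ev=\mathbb EV$. ∎

[13] Brascamp and Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, 1976.
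[14] Tropp, User-friendly tail bounds for sums of random matrices, 2012.

### 3.5 Unknown covariance and proof of the main result

We learn $b$ and $\Sigma$ from a small pilot sample, in the spirit of Stein's two-stage procedure [15].

**Theorem 4.** *Let $n\ge C\ell/\delta^2$ and let $r>0$ be known. There is a randomized procedure returning $(\tilde V,\Gamma)$ such that, for all i.i.d. $V_1,\dots,V_n\in\mathbb R^k$ with $|V|\le r$:*

*(i) the law of $\big(\Gamma,\ \Gamma^{-1/2}(\tilde V-\mathbb EV)\big)$ is within $\varepsilon$ of $\operatorname{Law}(\Gamma)\otimes N(0,I_k)$;*

*(ii) with probability at least $1-\varepsilon$,*

$$\Gamma\preceq(1+\delta)\frac{\operatorname{Cov}V}{n}+\frac{Cr^2\ell}{\delta^2n^2}I .$$

*Proof.* Put $\gamma=\delta/12$, $n_0=\lceil\gamma n\rceil$ and $\tau=C_1r^2\ell/(\gamma^2n)$, where $C_1$ is a large constant. Let $S=\operatorname{Cov}V$, $e_i=V_i-\mathbb EV$ and $A=\gamma S+\tau I$. Let $b$ be the mean of the first $n_0$ observations.

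Apply matrix Bernstein to $A^{-1/2}(e_ie_i^\top-S)A^{-1/2}/n_0$. Both its norm parameter and its variance parameter are at most $4r^2/(\gamma\tau n_0)\le4/(C_1\ell)$. So with probability at least $1-\varepsilon/4$,

$$-A\preceq\frac1{n_0}\sum_{i\le n_0}e_ie_i^\top-S\preceq A .$$

We also have $\mathbb E|b-\mathbb EV|\le r/\sqrt{n_0}$. The bounded differences inequality then gives $|b-\mathbb EV|^2\le\tau$ with probability at least $1-\varepsilon/4$.

When both events hold, the pilot covariance $\hat S=n_0^{-1}\sum_{i\le n_0}(V_i-b)(V_i-b)^\top$ satisfies

$$(1-\gamma)S-2\tau I\preceq\hat S\preceq(1+\gamma)S+\tau I .$$

Set $\Sigma=(\hat S+3\tau I)/(1-\gamma)$. On the same events, for a fresh observation $V$,

$$\mathbb E\big[(V-b)(V-b)^\top\mid b\big]\preceq S+\tau I\preceq\Sigma\preceq\frac{(1+\gamma)S+4\tau I}{1-\gamma}.$$

At least $(1-2\gamma)n$ observations remain. Apply Theorem 3 to them, conditionally on the pilot, with $(\gamma,\varepsilon/2,2r)$ in place of $(\delta,\varepsilon,r)$.

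The resulting $\Gamma$ is a function of the pilot, and the pilot fails with probability at most $\varepsilon/2$. This proves (i). Part (ii) follows from $(1+\gamma)^2\le(1+\delta)(1-\gamma)(1-2\gamma)$. ∎

*Proof of Theorem 2.* The vector $\hat Q$ is a U-statistic with mean $Q$ and kernel

$$\kappa_f=\tfrac14(Z-Z')\operatorname{sgn}\big(f(X)-f(X')\big).$$

The kernel satisfies $|\kappa|\le\sqrt M/(2p)$ and $\operatorname{tr}\operatorname{Cov}\kappa\le M\operatorname{Var}(Z)/8$. By Hoeffding's decomposition, the U-statistic on $m$ records has covariance

$$\frac{\Sigma_1}{m}+\frac{2\Sigma_2}{m(m-1)},$$

where $\Sigma_1,\Sigma_2\succeq0$ and $\Sigma_1/2+\Sigma_2=\operatorname{Cov}\kappa$. In particular, $\Sigma_1/n\preceq\operatorname{Cov}\hat Q$.

Take $m=\lceil2/\delta\rceil$, and form $n'=\lfloor n/m\rfloor\ge C\ell/\delta^2$ disjoint blocks of $m$ records. Let $V_j$ be the empirical Qini vector of block $j$. These vectors are i.i.d., have mean $Q$, and have norm at most $r=\sqrt M/(2p)$. Theorem 4 gives (i).

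Since $n/(mn')\le1+\delta$ and $1/(m-1)\le\delta$,

$$(1+\delta)\frac{\operatorname{Cov}V}{n'}\preceq\frac{\Sigma_1+C\delta(\Sigma_1+\Sigma_2)}n\preceq\operatorname{Cov}\hat Q+\frac{CM\delta\operatorname{Var}Z}{n}I .$$

The remaining term in Theorem 4(ii) is at most $CM\ell/(p^2\delta^4n^2)$ times $I$. This proves (ii). ∎

[15] Stein, A two-sample test for a linear hypothesis whose power is independent of the variance, 1945.

### 3.6 The cube-root cost is necessary

Let $V_i$ be Bernoulli$(a)$ with $a\in[\frac15,\frac14]$, and put $\sigma^2=3/16$. Theorem 3 applies with $b=\frac14$, $r=1$ and $\Sigma=\sigma^2$. Take $\delta=(\log n/n)^{1/3}$. For any fixed power $\varepsilon$ of $1/n$, the theorem gives variance

$$\frac{\sigma^2}{n}\Big(1+O\big((\log n/n)^{1/3}\big)\Big).$$

For a prescribed target variance and a small enough power, this is optimal up to the logarithm.

**Theorem 5.** *Let $n\ge C$ and $\delta\ge0$. Suppose a randomized map of $V_1,\dots,V_n$ has output within $n^{-40}$ of $N\big(a,(1+\delta)\sigma^2/n\big)$ for every $a\in[\frac15,\frac14]$. Then $\delta\ge cn^{-1/3}$.*

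*Proof.* We may assume $\delta\le1$. Expectations are taken at $a=\frac14$. Let $S=\sum_i(V_i-\frac14)$. Let $U$ be $n(\text{output}-\frac14)$, clipped to $[-n,n]$. Put

$$\Lambda(t)=\log\mathbb Ee^{t(V-1/4)},\qquad\Psi(z,t)=\exp\Big(n\Lambda(t)+zn\Lambda'(t)+\tfrac12(1+\delta)\sigma^2nz^2\Big).$$

For $t\in[-1/n,0]$, the likelihood ratio $e^{tS-n\Lambda(t)}$ changes the parameter to $\frac14+\Lambda'(t)\in[\frac15,\frac14]$. Clipping changes the relevant Gaussian moments by $O(e^{-cn})$. The hypothesis therefore gives, for $j\le4$,

$$\mathbb E[U^je^{tS}]=\partial_z^j\Psi(0,t)+O(n^{-36}).$$

On this interval, both $\mathbb E[U^je^{tS}]$ and $\partial_z^j\Psi(0,t)$ have $t$-derivatives of size $O(n^9)$ up to order five. Backward differences with step $n^{-9}$ give

$$\mathbb E[U^jS^i]=\partial_t^i\partial_z^j\Psi(0,0)+O(1)\qquad(i+j\le4).$$

So the first four moments of $D=U-S$ agree, up to $O(1)$, with the derivatives of $\Psi(z,-z)$ at 0. Let $\kappa_3=3/32$ and $\kappa_4$ be the third and fourth cumulants of $V$. Then

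$$\log\Psi(z,-z)=\delta\sigma^2n\frac{z^2}2+2\kappa_3n\frac{z^3}6-3\kappa_4n\frac{z^4}{24}+\cdots$$

It follows that

$$\mathbb ED^2=\delta\sigma^2n+O(1),\qquad\mathbb ED^3=2\kappa_3n+O(1),\qquad\mathbb ED^4=3(\delta\sigma^2n)^2+O(n).$$

The inequality $(\mathbb ED^3)^2\le\mathbb ED^2\,\mathbb ED^4$ now gives $n^2\le C(\delta n+1)(\delta^2n^2+n)$. For large $n$, this forces $\delta\ge cn^{-1/3}$. ∎

## 4. Benchmark

We ran no experiments. Table 1 evaluates the limiting variance formulas at the outcome rates $\bar y$ reported in [2]. The Criteo share $p\approx0.15$ is inferred from the downsampling there, which keeps 299,608 of one million records.

**Table 1.** Limit of $12n$ times the variance (for Theorem 2, the Gaussian variance). We take zero uplift, a constant baseline $\bar y$, $g\equiv\bar y$ and a score without ties.

| Method | Law of the gap | Formula | Hillstrom ($p=0.5$, $\bar y=0.129$) | Criteo ($p=0.15$, $\bar y=0.048$) |
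|---|---|---|---|---|
| Downsampled reverted labels | Exactly baseline-free | $1/(2p)$ | 1.00 | 3.33 |
| Theorem 1 | Exactly baseline-free | $1/(4p_0p_1)$ | 1.00 | 1.96 |
| Theorem 2 | Gaussian given $\Gamma$, up to $\varepsilon$ | $\bar y(1-\bar y)/(p_0p_1)$ | 0.45 | 0.36 |

The last row equals the limiting variance of the ordinary empirical Qini. Its advantage over every unbiased, exactly baseline-free estimate grows without bound as outcomes become rare.

## 5. Conclusion

- Record-by-record removal of the baseline cannot improve on downsampled reverted labels. Joint removal can, and Theorem 1 attains its asymptotic limit at zero uplift.
- For a fixed finite set of models, the Qini generalization gap can be made Gaussian with an observed covariance, up to any error $e^{-o(n)}$ and at no first-order cost in variance.
- Theorems 3 and 4 use nothing specific to uplift and apply to any bounded i.i.d. vectors.
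- The constants are not optimized, and we make no claim about running time. The covariance bound in Theorem 2 is informative only when $M$ is at most a small power of $n$. The largest dimension in which such a reduction exists remains open.
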